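# Overtones in the dispersion relation of "small-world" lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged resolvent of the Laplacian on a nearest-neighbour ring with random shortcuts, $q$ per site on average, is studied at real energies in the limit of infinite size. Its poles in momentum define a pseudo dispersion relation, for which effective medium theory gives a single branch. The self-consistent transfer matrix is analysed here without approximation. For every $q>0$ and almost every energy in $(0,2+2\cosh q)$, the resolvent along the ring is a finite sum of damped waves, up to an error decaying at any prescribed rate below $q$. At almost no energy is a finite sum exact. At energies of the band whose wave number $k$ is incommensurate with $\pi$, a branch appears near each odd harmonic $(2n+1)k$ as $q\to0$. The widths of these overtones, which involve Legendre polynomials, and their weights are computed to leading order. At these energies the overtones make the self-energy depend on momentum already at first order in $q$.

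PACS Numbers: 63.50.+x, 71.23.An, 89.75.Hc

## I. Introduction

Disorder destroys momentum as a quantum number, but it seldom erases every trace of it. The averaged power spectrum of the eigenmodes of a random medium usually keeps a few peaks, whose positions and widths play the role of a dispersion relation. These peaks are commonly computed by replacing the medium with a uniform absorbing one [1].

Small-world lattices [2], in which sparse random shortcuts are added to a ring, are a natural place to test this procedure. Monasson [3] found numerically that the power spectra of their Laplacian eigenmodes are well fitted by a few Lorentzians. He wrote down an exact self-consistent transfer matrix and solved it in an effective medium approximation (EMA). For a ring with couplings of range $K$, this gives $K$ branches of dispersion. We ask whether such branches exist beyond the approximation, and how many there are.

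Later work has dealt mostly with the density of states, through the cavity method [4] and through rigorous limit theorems or low-density expansions for related graphs [5,6]. The averaged resolvent has been computed perturbatively near zero energy [7]. We know of no rigorous result on its momentum dependence inside the spectrum.

We treat the case $K=1$. For almost every energy in a range containing the band of the ring, the Lorentzian expansion is valid down to the rate $q$, but no finite part of it is exact. For dilute shortcuts and incommensurate $k$, the single branch of the EMA is the first of a ladder of branches located at $k,3k,5k,\dots$

Our transfer matrix is of the type used by Campanino and Klein for the Anderson chain [8] and by Klein on the Bethe lattice [9]. Those works assume that the characteristic function of the potential decays, or that the potential is weak. Contraction estimates for singular potentials were obtained in [10]. Here the potential is not weak, its law has an atom of mass $e^{-q}$, and that law is itself unknown. To control it at arbitrary $q$ we use Li's theorem on stationary measures [11]. Results of Li were recently applied to real cavity variables on Galton–Watson trees by Bordiga, Cipolloni and Salvi [12]. We need a version that is uniform as the real axis is approached.

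Section II defines the model and gives a heuristic argument. The results are stated in Section III, and the transfer matrix is set up in Section IV. Section V contains the proofs for arbitrary $q$, and Section VI those for small $q$.

## II. The lattice and its averaged resolvent

### A. The model

Take a ring of $N$ sites with nearest-neighbour edges, and join every other pair of sites independently with probability $q/N$. The Laplacian is $(Wf)_i=\sum_{j\sim i}(f_i-f_j)$, twice the operator of [3]. Wave numbers are measured in radians, so the bare ring has the dispersion relation $\varepsilon(\theta)=2-2\cos\theta$.

As $N\to\infty$ the graph converges locally to the following tree. Each site of a line $\mathbb Z$ carries an independent Poisson($q$) number of shortcuts, and each shortcut leads to the origin of an independent copy of the whole structure. The Laplacian of this tree is essentially self-adjoint on finitely supported functions.

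For $z=\lambda+i\eta$ with $\eta>0$, put $G=(W-z)^{-1}$ and

$$c_d(z)=\mathbb E\,G_{0d}(z),\qquad c_d(\lambda)=\lim_{\eta\downarrow0}c_d(\lambda+i\eta),\tag{1}$$

where $0$ and $d\ge0$ are sites of the first line. By local convergence [13], $c_d(z)$ is the large $N$ limit of the same average on the finite ring. It is the Stieltjes transform of a finite signed measure, so $c_d(\lambda)$ exists for almost every $\lambda$.

### B. Power spectrum and branches

When the $c_d(\lambda)$ are summable, define $\hat G$ and the self-energy $\Sigma$ by

$$\hat G(\theta)=\sum_{d\in\mathbb Z}c_{|d|}(\lambda)\,e^{id\theta}=\frac1{\varepsilon(\theta)-\lambda+\Sigma(\theta)}.\tag{2}$$

As in [3], $\pi^{-1}\operatorname{Im}\hat G$ is interpreted as the density of states times the mean power spectrum of the eigenmodes at energy $\lambda$.

We call $\Lambda=e^{-\sigma+i\kappa}$ a *branch* if $1/\Lambda$ is a pole of the meromorphic continuation of $\sum_{d\ge0} c_d(\lambda)w^d$. A term $A\Lambda^d$ in $c_d$ contributes

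$$A\,\frac{1-\Lambda^2}{1-2\Lambda\cos\theta+\Lambda^2}\tag{3}$$

to $\hat G$. This is a pair of periodized Lorentzian resonances with complex weight, centred at $\pm\kappa$ and of half-width $\sigma$. In the EMA, $\Sigma$ does not depend on $\theta$, and $\hat G$ consists of one such term.

### C. A heuristic argument

Let $\lambda=\varepsilon(k)$ with $0<k<\pi$, and set

$$g=\frac i{2\sin k},\qquad \tau=\frac1{1+2g},\qquad r=g\tau=\frac{1-\tau}2.\tag{4}$$

The resolvent of the bare line is $ge^{ik|d|}$. A single shortcut to another bare line has scattering strength $\tau$. It reflects a wave with amplitude $-r$ and transmits it with amplitude $1-r$. Treating the shortcuts independently gives $\Sigma\simeq q\tau$, which is also the first order of the EMA.

Now take two shortcuts at distance $d$, as in the classical expansion in the concentration [1,14]. A wave that makes $n$ round trips between them acquires the factor $r^{2n}e^{i(2n+1)kd}$. It therefore resonates at $\theta=(2n+1)k$.

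Such a pair is formally an effect of order $q^2$. However, the sum over $d$ is cut off only by the shortcuts lying in between, at $d\sim1/q$. One should thus expect an effect of order $q$ in a window of width $q$. Computing it requires all orders of the expansion. This argument is not used in the proofs.

## III. Statement of the results

### A. Arbitrary density of shortcuts

**Theorem 1.** *Let $q>0$. For almost every $\lambda\in(0,2+2\cosh q)$, the series $\sum_d c_d(\lambda)w^d$ converges in a disc of radius greater than one and extends meromorphically to $|w|<e^q$. Thus, for every $\sigma<q$,*

$$c_d(\lambda)=\sum_{\Lambda}A_\Lambda(d)\,\Lambda^d+O(e^{-\sigma d}).\tag{5}$$

*The sum runs over the finitely many branches, if any, with $e^{-\sigma}\le|\Lambda|<1$, and the $A_\Lambda$ are polynomials.*

It is not assumed that the states at energy $\lambda$ are extended.

**Theorem 2.** *Let $q>0$. For almost every real $\lambda$, the sequence $c_d(\lambda)$ satisfies no nontrivial linear recurrence with constant coefficients, even from some index on. In particular it is not a finite sum of damped waves.*

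### B. Dilute shortcuts

Define $t_n$ by

$$\sum_{n\ge0}t_ny^n=\frac{1-r}{\sqrt{(1-y)(1-\tau^2y)}},\qquad\text{that is,}\qquad t_n=(1-r)\,\tau^nP_n\!\Big(\frac{\tau+\tau^{-1}}2\Big),\tag{6}$$

where $P_n$ is the Legendre polynomial. We show in Section VI.A that $0<\operatorname{Re}t_n<1$ and $t_n\to0$.

**Theorem 3.** *Fix $k\in(0,\pi)$ with $k/\pi$ irrational, and let $\lambda=\varepsilon(k)$. Fix $\alpha\in(0,1)$ different from all the numbers $1-\operatorname{Re}t_n$. For all sufficiently small $q>0$, the limits $c_d(\lambda)$ exist and, as $d\to\infty$,*

$$c_d(\lambda)=\sum_{n:\ 1-\operatorname{Re}t_n<\alpha}A_n\Lambda_n^d+O(e^{-\alpha qd}).\tag{7}$$

*For each $n$, as $q\to0$,*

$$\Lambda_n=\exp\big[i(2n+1)k-q(1-t_n)+o(q)\big],\tag{8}$$

$$A_0\to g,\qquad \frac{A_n}{q^2}\to\frac{\tau\,r^{2n+1}}{\big[\varepsilon((2n+1)k)-\lambda\big]^2}\ne0\quad(n\ge1).\tag{9}$$

Every $n$ occurs in (7) once $\alpha$ is close enough to one. Hence the number of branches of half-width less than $q$ tends to infinity as $q\to0$.

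The fundamental branch has $\sigma_0\simeq q/(2+2\sin^2k)$, as in the EMA. For long waves the ratios $\sigma_n/q$ approach $\frac12,\frac34,\frac{13}{16},\dots$

**Theorem 4.** *With $k$ and $\lambda$ as in Theorem 3, for every $n\ge1$ and every real $y$,*

$$\lim_{q\to0}\frac1q\,\Sigma\big((2n+1)k+qy\big)=\tau\left[1-\frac{r^{2n+1}}{1-t_n+iy}\right].\tag{10}$$

*If $\theta$ is not congruent modulo $2\pi$ to a positive or negative odd multiple of $k$, then $\Sigma(\theta)/q\to\tau$.*

The relative effect of the overtones on the power spectrum therefore survives in the dilute limit. For instance, if $q\to0$ and then $k\to0$, the third harmonic appears as a dip of relative depth $1/6$ and half-width $3q/4$.

## IV. Transfer matrix formalism

### A. Averaging over the shortcuts

Let $\operatorname{Im}z>0$ and $u=z-2$. A shortcut leading to a copy of the lattice with diagonal resolvent $\Gamma'$ acts on the line as the potential $1/(1+\Gamma')$. Write $s=-1/(1+\Gamma')$, and let $v_j$ be the sum of the variables $s$ over the shortcuts at site $j$. The $v_j$ are independent and identically distributed.

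Let $m_j$ be the diagonal resolvent at $j$ of the restriction of $W$ to the half-line $[j,\infty)$ and everything attached to it. Let $m_j^-$ be the same quantity for $(-\infty,-j]$. Schur's formula gives

$$m_j=\frac{-1}{u+v_j+m_{j+1}},\qquad G_{00}=\frac{-1}{u+v_0+m_1+m_1^-},\qquad G_{-d',d}=G_{00}\prod_{j=1}^dm_j\prod_{j=1}^{d'}m_j^-.\tag{11}$$

Consequently

$$s\ \overset{\rm law}=\ -1-\frac1{u-1+v_0+m_1+m_1^-}.\tag{12}$$

Both $m=m_1$ and $s+1$ are Stieltjes transforms of probability measures, the second being the diagonal resolvent of $W+|0\rangle\langle0|$.

For $x\ge0$ put $e_w(x)=e^{iwx}$ and

$$\xi=\mathbb E\,e_m,\qquad\chi=\mathbb E\,e_s,\qquad\beta=\mathbb E\,e_v=e^{q(\chi-1)}.$$

These functions are bounded by one. Up to a rescaling, $x$ is the squared replicated field of [3] and $q(\chi-1)$ is its self-consistent potential.

Bounded functions are identified with multiplication operators. Unlabelled norms refer to $L^2(0,\infty)$, and $C_0$ denotes the continuous functions on $[0,\infty)$ vanishing at infinity. The Sobolev space $H^1=H^1(0,\infty)$ is an algebra, and $\|f\|_\infty\le\|f\|_{H^1}$.

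The Hankel transform

$$\mathcal Ff(x)=i\int_0^\infty J_0(2\sqrt{xx'})f(x')\,dx'$$

is unitary, has a symmetric kernel, and satisfies $\mathcal Fe_w=-w^{-1}e_{-1/w}$ for $\operatorname{Im}w>0$. Put $Tf=i\mathcal Ff'$. Then $Te_w=e_{-1/w}$ and $(Tf)'=i\mathcal Ff$. The last identity is checked on the $e_w$, which span a dense subspace of $H^1$. It shows that $T$ is an isometry of $H^1$.

The denominators $w$ in (11) and (12) have $\operatorname{Im}w\ge\eta$, and $|w|$ is at most linear in the number of shortcuts at one site. Also $\|e_w\|_{H^1}^2=(1+|w|^2)/(2\operatorname{Im}w)$. By dominated convergence, $\xi$ and $\chi$ belong to $H^1$ and depend continuously on $z$. At fixed $z$, they tend in $H^1$ to their values for the bare line as $q\to0$.

Averaging (11) and (12) gives the self-consistent equations

$$\xi=T(e_u\beta\xi),\qquad\chi=e_{-1}\,T(e_{u-1}\beta\xi^2).\tag{13}$$

### B. The transfer matrix

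Define

$$U=\mathcal Fe_u,\qquad L=U\beta,\qquad B(f_1,f_2)=\int_0^\infty e_u\beta f_1f_2\,dx.$$

The operator $L$ is a contraction, and it is symmetric for the bilinear form $B$. For real $z$, $U$ is unitary. By (11), $L^d\xi=\mathbb E[m_1\cdots m_d\,e_{m_1}]$. Since $-1/w=i\int e_w\,dx$, we obtain

$$c_d=iB(\xi,L^d\xi).\tag{14}$$

Put $\varphi=\chi'\xi$. Inserting the formulas for $Tf$ and $(Tf)'$ in (13) yields

$$\xi'=iL\xi,\qquad(L^2+uL+1)\,\xi=iqL\varphi,\tag{15}$$

$$\varphi=-i\chi\xi+ie_{-1}\,\xi\,\mathcal F(e_{u-1}\beta\xi^2).\tag{16}$$

Let $\mu$ be the root of $\mu^2+u\mu+1=0$ with $|\mu|<1$. It is the value of $m$ for the bare line, and

$$L^2+uL+1=(1-\mu L)(1-\mu^{-1}L).\tag{17}$$

As $z\to\varepsilon(k)$ we have $\mu\to e^{ik}$. As $z\to2+2\cosh\gamma$ with $\gamma>0$, we have $\mu\to-e^{-\gamma}$.

### C. A compactness property

Let $M(a)=\begin{pmatrix}0&-1\\1&a\end{pmatrix}$, acting as $w\mapsto-1/(a+w)$. Call $\lambda$ *non-resonant* if $\lambda>4$, or if $\lambda=\varepsilon(k)$ with $k/\pi$ irrational. For such $\lambda$, no positive power of $M(\lambda-2)$ fixes $\infty$. Indeed, the lower left entry of the $j$-th power is $\pm\sin jk/\sin k$ or $\sinh j\gamma/\sinh\gamma$.

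**Lemma 1.** *Let $\lambda$ be non-resonant, $j\ge1$ and $b_1,b_2\in C_0$. Then $b_1U_\lambda^jb_2$ is compact, and $b_1U_{\lambda+i\eta}^jb_2$ converges to it in norm as $\eta\downarrow0$.*

*Proof.* We may assume that $b_1,b_2$ have compact support. For real $a_1,\dots,a_j$ put $M=M(a_1)\cdots M(a_j)$. The unitary $\mathcal Fe_{a_1}\cdots\mathcal Fe_{a_j}$ sends $e_w$ to $\pm(M_{21}w+M_{22})^{-1}e_{Mw}$. If $M_{21}\neq0$, it therefore has the bounded kernel

$$\pm\frac i{M_{21}}\;e^{i(M_{11}x+M_{22}x')/M_{21}}\;J_0\big(2\sqrt{xx'}/M_{21}\big).$$

Multiplied by $b_1$ and $b_2$, this kernel is Hilbert–Schmidt and depends continuously on the $a_i$ near $\lambda-2$. Finally, $U_{\lambda+i\eta}^j$ is the average of these unitaries over independent Cauchy variables $a_i$ of centre $\lambda-2$ and width $\eta$. ∎

## V. Arbitrary density of shortcuts

### A. Decay of the characteristic functions

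We use two results on products $\Pi_j=M_1\cdots M_j$ of independent, identically distributed matrices in $SL_2(\mathbb R)$. Assume that $\mathbb E\|M_1\|^{1/2}<\infty$ and that the support of the law generates a Zariski dense group.

- (Furstenberg, see [15].) The stationary measure $\nu$ on the projective line is unique and has no atoms. Moreover $j^{-1}\mathbb E\log|\Pi_j^{\mathsf T}e|$ converges to a positive constant, uniformly over unit vectors $e$.
- (Li [11, Theorem 1.3].) If $\varrho$ is $C^1$, $f$ is real and $C^2$, and $f'\ne0$ on the support of $\varrho$, then $\int e^{ixf}\varrho\,d\nu\to0$ as $|x|\to\infty$.

**Lemma 2.** *For almost every $\lambda>0$, the functions $\xi_{\lambda+i\eta}$ and $\chi_{\lambda+i\eta}$ converge uniformly on $[0,\infty)$, as $\eta\downarrow0$, to elements of $C_0$.*

*Proof.* Almost every $\lambda$ has the following three properties.

1. It is non-resonant.
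2. The boundary values of $m$ and $s$ exist almost surely, and are finite and nonzero.
3. $\mathbb E\sup_{0<\eta\le1}|s(\lambda+i\eta)|^{1/2}<\infty$.

The third follows from Fubini's theorem and the weak $L^1$ bound for the maximal Stieltjes transform. Fix such a $\lambda$. The convergence is locally uniform in $x$, so it suffices to prove that

$$\mathbb E\,e^{ix_nX(\lambda+i\eta_n)}\to0\qquad\text{for }X=m,s,\quad x_n\to\infty,\quad\eta_n\downarrow0.\tag{18}$$

Suppose first that $\operatorname{Im}s(\lambda+i0)>0$ with positive probability. Then almost surely some $v_j$ with $j\ge1$ is not real. By (11) and (12), the boundary values of $m$ and $s$ almost surely have positive imaginary parts, and (18) follows by dominated convergence. From now on we assume that the boundary value of $s$ is almost surely real. By (12), so is that of $m$.

*Step 1: the boundary laws.* The law $\nu$ of $m$ is stationary for the matrices $M(u+v)$. Since $v$ is not constant, the group they generate contains nontrivial upper and lower unipotent matrices, and is Zariski dense.

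Cutting off finitely many points in Li's theorem gives $\mathbb E\,e^{ixf(m)}\to0$ for every nonconstant real rational function $f$. By conditioning in (12), $s$ has the same property. So does $v^*$, the variable $v$ conditioned on the presence of a shortcut.

*Step 2: reduction to real variables.* At $z=\lambda+i\eta_n$, replace each complex variable $w$ by $\operatorname{Re}w+\mathsf C\operatorname{Im}w$, with an independent standard Cauchy variable $\mathsf C$, as in Lloyd's model [16]. This preserves $\mathbb E\,e^{ixw}$ for $x\ge0$.

Cauchy laws transform like their complex parameters under independent sums and under $SL_2(\mathbb R)$. Hence the recursions for $m$ and $s$ hold in law for the real variables. Call $a_j$ the replacement of $u+v_j$, and $\nu_n$ the new law of $m$. Then $\nu_n$ is stationary for the matrices $M(a_j)$, and $\nu_n\to\nu$. The moments $\mathbb E|a_j|^{1/2}$ are bounded in $n$. By optional stopping, $\nu_n$ is also stationary for products stopped at an almost surely finite stopping time.

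Iterate the recursion up to the first site $J\ge1$ that carries a shortcut. This represents $X$ in law as $\Psi_n(y)$, where $\Psi_n$ is a random Möbius map and $y\sim\nu_n$ is independent of it.

The maps $\Psi_n$ converge in law to $\Psi(\cdot)=\Psi_0(v^*+\cdot)$, with $v^*$ independent of $\Psi_0$. For $X=m$ we have $\Psi_0=M(u)^J$. For $X=s$ this map is composed with (12). Almost surely $\Psi_0(\infty)\ne\infty$, because $\lambda$ is non-resonant and $m_1^-$ has no atoms. So $\Psi_0'$ is a nonconstant rational function, and Step 1 gives, for every real $y$,

$$\Phi_y(\rho):=\mathbb E\,e^{i\rho\Psi'(y)}\to0\qquad(|\rho|\to\infty).\tag{19}$$

*Step 3: a stopping argument*, modelled on [11]. Take a new product $\Pi_j=M(a_1)\cdots M(a_j)$, and let $\omega_j$ be the norm of its bottom row. Fix a large number $R$. Let $j_*$ be the first $j$ with $\omega_j^2\ge x_n/R$.

We claim that the overshoot $\log(R\omega_{j_*}^2/x_n)$ is tight as $n\to\infty$, with bounds independent of $R$. By Furstenberg's theorem and convergence in law, there is $j_0$ such that $\mathbb E\log|\Pi_{j_0}^{\mathsf T}e|\ge1$ for all unit $e$ and all large $n$. The moment bound and a Taylor expansion give $\mathbb E|\Pi_{j_0}^{\mathsf T}e|^{-\epsilon}\le1-\epsilon/2$ for a small $\epsilon>0$. Hence

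$$\mathbb E|\Pi_j^{\mathsf T}e|^{-\epsilon}\le Ce^{-cj}.$$

Thus $j_*$ is finite. By the Markov property, the mean number of visits of $\log\omega_j$ to any unit interval is bounded. The probability that the overshoot exceeds $2l_0$ is therefore at most $C\sum_{l\ge l_0}\mathbb P(\log\|M(a_1)\|>l)$. This proves the claim.

Let $Y,Y'\sim\nu_n$ be independent of each other and of everything else. Put $\Pi=\Pi_{j_*}$, $y=\Pi Y$ and $y'=\Pi Y'$. Then

$$y-y'=\frac{Y-Y'}{(\Pi_{21}Y+\Pi_{22})(\Pi_{21}Y'+\Pi_{22})}.$$

Since $\nu$ has no atoms, the claim shows that $\log(x_n|y-y'|/R)$ is tight, again with bounds independent of $R$. Conditioning on $\Psi_n$ and $\Pi$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\,e^{ix_nX}|^2\le\mathbb E\exp\big(ix_n[\Psi_n(y)-\Psi_n(y')]\big).$$

Along subsequences, $(y,x_n(y-y'))$ converges in law to a pair $(y,\rho)$ independent of $\Psi$, with $y\sim\nu$. The right side then tends to $\mathbb E\,\Phi_y(\rho)$, which is at most

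$$\mathbb P(|\rho|<\sqrt R)+\int\sup_{|\rho'|\ge\sqrt R}|\Phi_y(\rho')|\,d\nu(y).$$

As $R\to\infty$, the first term vanishes by tightness and the second by (19). This proves (18). ∎

### B. Proof of Theorem 1

Take a non-resonant $\lambda\in(0,2+2\cosh q)$ for which Lemma 2 holds. Let $z=\lambda+i\eta$ with $\eta\downarrow0$. Symbols without the subscript $z$ denote limits.

Write $\beta_z=e^{-q}(1+b_z)$ with $b_z=e^{q\chi_z}-1$. Then $b_z$ converges uniformly to some $b\in C_0$, and $\|b_z\|_\infty\le e^q$. Expand $L_z^n=e^{-qn}[U_z(1+b_z)]^n$.

The terms with at most one factor $b_z$ have total norm at most $e^{-qn}(1+ne^q)$. Every other term contains a block $b_zU_z^jb_z$. Its remaining factors converge strongly, together with their adjoints, so by Lemma 1 it converges in norm to a compact operator. This has two consequences.

(a) The essential spectral radius of $L$ is at most $e^{-q}$.

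(b) Suppose that $w_z\to w$ with $|w|<e^q$, that $f_z\to0$ weakly, and that $\|(1-w_zL_z)f_z\|\to0$. Then $\|f_z\|\to0$. Indeed $f_z=(w_zL_z)^nf_z+o(1)$, and we may choose $n$ with $|w|^ne^{-qn}(1+ne^q)<1$.

Put $\mathcal P_z=L_z^2+uL_z+1$. The condition on $\lambda$ gives $|\mu|^{\pm1}<e^q$ in the limit. Applying (b) twice in (17), we get

$$f_z\to0\text{ weakly and }\|\mathcal P_zf_z\|\to0\quad\Longrightarrow\quad\|f_z\|\to0.\tag{20}$$

We also note a consequence of Lemma 2. If $f_z$ is bounded in $L^2$ and tends to zero uniformly, then $\chi_zf_z$ and $\xi_zf_z$ tend to zero in $L^2$.

Suppose that $\|\xi_z\|\to\infty$ along a sequence, and put $f_z=\xi_z/\|\xi_z\|$. Then $f_z\to0$ uniformly and weakly. By (15) and (16),

$$\|\mathcal P_zf_z\|\le q\big(\|\chi_zf_z\|+\|\xi_zf_z\|\big)\to0,$$

which contradicts (20). So $\xi_z$ is bounded in $L^2$, and $\xi\in L^2$.

Next take $f_z=\xi_z-\xi$, which tends to zero uniformly and weakly. Then $\chi_z\xi_z$ and $\xi_z^2$ converge in $L^2$, and by (16) so does $\varphi_z$. By (15), $\mathcal P_zf_z$ converges in norm, and its weak limit is zero. Thus (20) gives $\xi_z\to\xi$ in $L^2$, and (14) holds at the real energy $\lambda$.

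By (a), the spectrum of $L$ outside the closed disc of radius $e^{-q}$ consists of isolated eigenvalues of finite algebraic multiplicity. None has modulus one, because $|\beta(x)|<1$ for $x>0$. To see this, note that $|\beta(x)|=1$ forces $e^{ixs}=1$ almost surely. Then $\chi(nx)=1$ for all $n$, contradicting $\chi\in C_0$.

The theorem now follows from $\sum_dc_dw^d=iB(\xi,(1-wL)^{-1}\xi)$. ∎

### C. Proof of Theorem 2

A recurrence would make the determinants $\mathcal D_n=\det(c_{d+d'})_{0\le d,d'\le n}$ vanish for all large $n$. Each $\mathcal D_n$ is holomorphic off $[0,\infty)$ and has nontangential boundary values almost everywhere. By the Luzin–Privalov uniqueness theorem, these values are nonzero almost everywhere unless $\mathcal D_n\equiv0$. It is therefore enough to show that $\mathcal D_n(-1)>0$.

At $z=-1$ all the variables are real, and positivity of the Laplacian gives

$$0<G_{00}\le1,\qquad-s\ge\tfrac12,\qquad0<m\le\tfrac{3-\sqrt5}2<\tfrac12.$$

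By (11) and translation invariance,

$$c_{d+d'}=\int_0^\infty e^{-3x}\,\mathbb E[e^{xv}]\,F_d(x)F_{d'}(x)\,dx,\qquad F_d(x)=\mathbb E[m_1\cdots m_d\,e^{xm_1}].$$

So $\mathcal D_n(-1)$ is a Gram determinant. It remains to prove that the measures $\mathbb E[m_1\cdots m_d\,;\,m_1\in\cdot\,]$ are linearly independent.

Put $y_0=0$ and $y_{j+1}=1/(3-y_j)$. Each $y_j$ lies in the support of $m_1$: take $j$ sites without shortcuts, followed by a site with many.

Conversely, suppose that $m_1$ is close to $y_j$ with $j\ge1$. Then $-v_1-m_2$ is close to $-y_{j-1}\le0$. A shortcut at site 1 would give $-v_1-m_2>0.1$. So $v_1=0$ and $m_2$ is close to $y_{j-1}$. By induction, $m_i$ is close to $y_{j+1-i}$ for all $i\le j+1$.

As $\delta\to0$, the mean of $m_1\cdots m_d$ conditioned on $|m_1-y_j|<\delta$ therefore has a positive limit for $d\le j$, and limit zero for $d>j$. This triangular structure proves the independence. ∎

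## VI. Dilute shortcuts

In this section $\lambda=\varepsilon(k)$ with $k/\pi$ irrational, and constants may depend on $k$. We write $U_0$ for the unitary $U$ at $z=\lambda$. For $q=0$ and $z=\lambda$, equations (13) are solved by $\xi_0=e_{e^{ik}}$ and $\chi_0=e_{s_0}$, where $s_0=-1/(1+g)$.

### A. The free transfer matrix

Let $\mathsf L_n$ be the Laguerre polynomials. The functions

$$\ell_n(x)=\sqrt{2\sin k}\;\xi_0(x)\,\mathsf L_n(2x\sin k)$$

form an orthonormal basis, and $e_{\lambda-2}\,\ell_n=\bar\ell_n$. Their generating function is

$$\sum_ny^n\ell_n=\frac{\sqrt{2\sin k}}{1-y}\,e_{w(y)},\qquad w(y)=\frac{e^{ik}-e^{-ik}y}{1-y}.$$

Since $M(\lambda-2)w(y)=w(e^{2ik}y)=e^{ik}(1-y)/(1-e^{2ik}y)$, it follows that

$$U_0\ell_n=e^{i(2n+1)k}\ell_n.$$

The same generating function gives

$$\sum_{n,n'}y^ny'^{\,n'}\langle\ell_n,\chi_0\ell_{n'}\rangle=\frac{1-r}{1-r(y+y')-\tau yy'}.$$

Averaging over the relative phase of $y$ and $y'$ extracts the diagonal, which is (6) because $2\tau+4r^2=1+\tau^2$. Setting $y'=0$ gives the first column. With $\varphi_0=\chi_0'\xi_0$ and $s_0(1-r)=-\tau$, we find

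$$\langle\ell_n,\chi_0\ell_n\rangle=t_n,\qquad\langle\ell_n,\varphi_0\rangle=\frac{-i\tau r^n}{\sqrt{2\sin k}},\qquad i\langle\ell_n,\varphi_0\rangle^2=-\tau r^{2n+1}.\tag{21}$$

In particular $|t_n|<1$, since $|\chi_0(x)|<1$ for $x>0$.

To locate $t_n$ more precisely, let $p_j=4^{-j}\binom{2j}j$. By (6),

$$t_n=(1-r)\,p_n\Big(1+\sum_{j=1}^n\frac{p_jp_{n-j}}{p_n}\tau^{2j}\Big).$$

Log-convexity gives $p_jp_{n-j}/p_n\le n/(2n-1)\le2/3$ for $0<j<n$. Also $|\tau|^2\le1/2$ and $|r|<1/2$. The sum over $j$ thus has modulus less than $2/3$. It follows that $t_n\to0$, and that

$$|\arg t_n|<\arcsin\tfrac12+\arcsin\tfrac23<\tfrac\pi2.$$

Hence $\operatorname{Re}t_n>0$.

**Lemma 3.** *Let $b\in C_0$.*

*(i) The averages $\langle b\rangle_n=\frac1n\sum_{j=0}^{n-1}U_0^{-j}bU_0^j$ converge in norm to the diagonal part of $b$ in the basis $(\ell_j)$. This diagonal part is compact.*

*(ii) If $(f_i)$ is bounded and $\|(1-e^{ik}U_0)^*f_i\|\to0$, then $\|bf_i\|\to0$.*

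*Proof.* By Lemma 1, the normal operators $U_0^{-j}bU_0^j$ are mutually orthogonal modulo compact operators. So $\langle b\rangle_n$ has essential norm at most $\|b\|_\infty/n$. It therefore lies within $2\|b\|_\infty/n$ of a finite matrix in the basis $(\ell_j)$.

The averages of a finite matrix converge in norm to its diagonal, because the eigenvalues of $U_0$ are distinct. For fixed $n$, long averages of $b$ and of $\langle b\rangle_n$ differ by $o(1)$, and these two operators have the same diagonal. This proves (i).

For (ii), the operator $e^{ik}U_0$ does not have the eigenvalue 1, so $f_i\to0$ weakly. For each $n$ we have $\|bf_i\|^2=\langle f_i,\langle|b|^2\rangle_nf_i\rangle+o(1)$. Now apply (i). ∎

### B. The self-consistent solution

**Lemma 4.** *Let $z=\lambda+i\eta$ with $\eta\geq0$. Form $L$ from any function $\chi$ with $|\chi|\le1$ and $\|\chi-\chi_0\|_\infty\le1/2$. For small $q$ and $\eta$,*

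$$q\,\|(1-\mu L)^{-1}\|\le5.$$

*Moreover, for each $b\in C_0$, the operator $Q=q(1-\mu L)^{-1}U$ satisfies $\|Qb\|\to0$ as $q,\eta\to0$, uniformly in $\chi$.*

*Proof.* Take any sequence of such data with $q,\eta\to0$. Take also vectors $f$ with $\|f\|\le5$ and $\|(1-\mu L)^*f\|\le q$. Put $\tilde f=U_0^*f$, so that $L^*f=\bar\beta e^{-\eta x}\tilde f$. Since $\|L^*f\|\ge\|f\|-q$,

$$\int\big(1-|\beta|^2e^{-2\eta x}\big)|\tilde f|^2dx\le2q\|f\|.\tag{22}$$

Hence $\|(1-e^{-\eta x})\tilde f\|\to0$. As $\beta\to1$ uniformly, we get $\|f-e^{-ik}\tilde f\|\to0$. Lemma 3(ii) then gives $\|b\tilde f\|\to0$ for every $b\in C_0$.

For $q\le1/4$ we have $1-|\beta|^2\ge q(1-\operatorname{Re}\chi)\ge q(\frac12-|\chi_0|)$. So (22) yields $\frac12\|f\|^2\le2\|f\|+o(1)$, which excludes $\|f\|=5$. Thus $(1-\mu L)^*$ is bounded below by $q/5$. It is invertible, since a spectral value of modulus one of a contraction is an approximate eigenvalue.

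Finally, take $f=q[(1-\mu L)^*]^{-1}f_1$ with $\|f_1\|=1$. Then $\|(Qb)^*f_1\|\le\|b\tilde f\|\to0$. ∎

**Proposition 5.** *For small $q$, the functions $\xi_{\lambda+i\eta}$ and $\chi_{\lambda+i\eta}$ converge in $H^1$ as $\eta\downarrow0$. Their limits tend to $\xi_0$ and $\chi_0$ in $H^1$ as $q\to0$.*

*Proof.* Put $h=(L-\mu)\xi=-i\xi'-\mu\xi$. By (15) and (17),

$$(1-\mu L)h=-iq\mu L\varphi.\tag{23}$$

Since $\xi(0)=1$ and $\operatorname{Im}\mu$ is bounded below, integrating $\xi'-i\mu\xi=ih$ gives $\|\xi-e_\mu\|_{H^1}\le C\|h\|$.

*A priori bound.* Let $\delta=\|\xi-\xi_0\|_{H^1}+\|\chi-\chi_0\|_{H^1}$, and suppose that $\delta\le1/2$. By (23), $h=-i\mu Q\beta\varphi$. In $L^2$ we have

$$\beta\varphi=\xi_0\,\chi'+\chi_0'\,(\xi-\xi_0)+O(q+\delta^2).$$

Both $\xi_0$ and $\chi_0'$ belong to $C_0$, so Lemma 4 gives $\|h\|\le C\delta^2+o(1)$ as $q,\eta\to0$. The second equation in (13) gives $\|\chi-\chi_0\|_{H^1}\le C\|\xi-\xi_0\|_{H^1}+o(1)$. Therefore

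$$\delta\le C\delta^2+o(1)\qquad(q,\eta\to0).\tag{24}$$

Fix a small $\delta_1$. Choose $\eta_1$ and $q_1$ such that, for $\eta\le\eta_1$ and $q\le q_1$, the inequality $\delta\le\delta_1$ implies $\delta\le\delta_1/2$. By Section IV.A, after decreasing first $\eta_1$ and then $q_1$, we have $\delta\le\delta_1$ at $\eta=\eta_1$. Continuity in $\eta$ gives $\delta\le\delta_1$ on all of $(0,\eta_1]$. Then (24) shows that $\delta\to0$ as $q,\eta\to0$.

*Convergence.* Fix $q$, and let $(\xi_*,\chi_*)$ be a weak $H^1$ limit point as $\eta\downarrow0$. Weak convergence in $H^1$ implies locally uniform convergence. So this pair solves (13), and hence (23), at $\eta=0$.

Let $D=\|\xi-\xi_*\|_{H^1}+\|\chi-\chi_*\|_{H^1}$. In the rest of the proof, $o(1)$ refers to $\eta\downarrow0$. Subtracting the two versions of (23), and using $U\to U_0$ strongly, we find

$$h-h_*=\mu Q\big[q^{-1}(\beta-\beta_*)h_*-i(\beta\varphi-\beta_*\varphi_*)\big]+o(1).$$

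Here $\|\beta-\beta_*\|_{H^1}\le CqD$ and $\|h_*\|\le C\delta_1$. Moreover

$$\beta\varphi-\beta_*\varphi_*=\xi_0(\chi'-\chi_*')+\chi_0'(\xi-\xi_*)+O\big((q+\delta_1)D\big).$$

It follows that

$$\|h-h_*\|\le C\big(q+\delta_1+\|Q\xi_0\|+\|Q\chi_0'\|\big)D+o(1).$$

Integrating the differential equation for $\xi-\xi_*$ and using (13) gives $D\le C\|h-h_*\|+CqD+o(1)$. The constants do not depend on $\delta_1$. For $\delta_1$ and $q$ small enough, Lemma 4 therefore gives $D\le D/2+o(1)$. ∎

From now on $\eta=0$. Equations (14) and (15) remain valid. As $q\to0$, we have $\varphi\to\varphi_0$ in $L^2$, and the functional $B(\ell_n,\cdot)$ tends in norm to $\langle\ell_n,\cdot\rangle$.

### C. Relations of dispersion: proof of Theorem 3

By Proposition 5, $L=U_0[1+q(\chi_0-1)]+o(q)$ in operator norm. A telescoping sum provides bounded operators $X_n$ with

$$\chi_0-\langle\chi_0\rangle_n=U_0^{-1}X_nU_0-X_n.$$

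For fixed $n$, this gives

$$(1+qX_n)^{-1}L\,(1+qX_n)=U_0\big[1+q(\langle\chi_0\rangle_n-1)\big]+o(q).$$

Let $n$ grow slowly as $q\to0$. By Lemma 3(i) and (21), we obtain operators $S$ with $\|S-1\|\to0$ and

$$\|S^{-1}LS-L_0\|=o(q),\qquad L_0\ell_j=\Lambda_j^0\ell_j,\qquad\Lambda_j^0=e^{i(2j+1)k-q(1-t_j)}.\tag{25}$$

Since $L_0$ is normal, the spectrum of $L$ lies within $o(q)$ of that of $L_0$.

Now fix $n$. Only finitely many $j$ have $\operatorname{Re}t_j\ge\frac12\operatorname{Re}t_n$, and their phases $e^{i(2j+1)k}$ are distinct. So $\Lambda_n^0$ is at distance at least $cq$ from the rest of the spectrum of $L_0$, with $c=c(n)>0$.

On the circle of radius $cq/2$ around $\Lambda_n^0$, the Riesz projections of $L$ and $L_0$ differ by $o(1)$. Thus $L$ has exactly one eigenvalue $\Lambda_n$ inside this circle. It is simple, it satisfies (8), and it has an eigenvector $f_n\to\ell_n$.

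For small $q$, the $\Lambda_n$ with $1-\operatorname{Re}t_n<\alpha$ exhaust the spectrum of modulus at least $e^{-\alpha q}$. The functional $B(f_n,\cdot)$ is a left eigenvector, and $B(f_n,f_n)\to1$. So (14) gives (7), with

$$A_n=i\,\frac{B(\xi,f_n)^2}{B(f_n,f_n)}.$$

Since $\xi\to\ell_0/\sqrt{2\sin k}$, we get $A_0\to g$. For $n\ge1$, pairing (15) with $f_n$ gives the exact identity

$$(\Lambda_n+\Lambda_n^{-1}+u)\,B(\xi,f_n)=iq\,B(\varphi,f_n).$$

The first factor tends to $\lambda-\varepsilon((2n+1)k)$, which is nonzero. Also $B(\varphi,f_n)\to\langle\ell_n,\varphi_0\rangle$. With (21), this proves (9). ∎

### D. The self-energy: proof of Theorem 4

Because $\sup_j\operatorname{Re}t_j<1$, we have $\|L_0\|\le e^{-cq}$. By (25), the spectral radius of $L$ is less than one. Hence $\hat G=iB(\xi,\mathcal R\xi)$, where

$$\mathcal R=\sum_{d\in\mathbb Z}L^{|d|}e^{id\theta}=(1-L^2)(1-2L\cos\theta+L^2)^{-1}.$$

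Put $\Delta=\varepsilon(\theta)-\lambda$, and assume $\Delta\neq0$. The operator $L$ is invertible, since $|\beta|\ge e^{-2q}$. Equation (15) reads $(1-2L\cos\theta+L^2)\xi=L(\Delta\xi+iq\varphi)$, so that

$$\mathcal R(\Delta\xi+iq\varphi)=\psi,\qquad\psi:=(L^{-1}-L)\xi=2i\xi'-u\xi+iq\varphi.\tag{26}$$

Since $e_u\beta\xi\psi=i(e_u\beta\xi^2)'$, we have $B(\xi,\psi)=-i$. Pairing (26) first with $\xi$ and then with $\varphi$ gives the exact formula

$$\hat G=\frac1\Delta+\frac q{\Delta^2}\big[B(\varphi,\psi)-iq\,B(\varphi,\mathcal R\varphi)\big].$$

As $q\to0$, $\psi\to-i\sqrt{2\sin k}\,\ell_0$, so $B(\varphi,\psi)\to-\tau$ by (21). By (25), the operator $q\mathcal R$ is bounded, and replacing $L$ by $L_0$ changes it by $o(1)$ in norm, uniformly in $\theta$. Using (21) once more,

$$\hat G=\frac1\Delta-\frac{q\tau}{\Delta^2}\Big[1-\sum_{j\ge0}\sum_\pm\frac{q\,r^{2j+1}}{1-e^{\pm i\theta}\Lambda_j^0}+o(1)\Big].$$

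When $\Delta$ stays away from zero, $\Sigma/(q\tau)$ equals the bracket up to $o(1)$. The terms of the series are bounded by $C|r|^{2j+1}$, so we may take the limit term by term.

For $\theta=(2n+1)k+qy$, only the term with $j=n$ and the minus sign survives. Its limit is $r^{2n+1}/(1-t_n+iy)$, which gives (10). For a fixed $\theta$ that is not an odd multiple of $k$ modulo $2\pi$, no term survives. ∎

## VII. Summary and conclusion

On the nearest-neighbour small-world lattice, the pseudo dispersion relation has an exact meaning. For almost every energy in $(0,2+2\cosh q)$, its branches of half-width below $q$ are isolated eigenvalues of a transfer matrix whose essential spectral radius is at most $e^{-q}$. This number is the probability that a site carries no shortcut.

At low density and incommensurate wave number, the EMA describes the fundamental branch correctly to first order. It misses the overtones, whose effect on the self-energy is of that same order.

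Three questions remain open.

1. We have not shown that there are infinitely many branches at a *fixed* $q$. The widths in (8) accumulate at $q$ and the odd harmonics are dense, which suggests that $|w|=e^q$ is a natural boundary for generic energies in the band.
2. Commensurate wave numbers need a different treatment, as they do for the Anderson chain [17]. If $e^{i(2n+2)k}=1$, pairing (23) with $\ell_n$ gives $\langle\ell_n,(\beta-1)h\rangle=iq\langle\ell_n,\beta\varphi\rangle$. By (21), this rules out $(\xi,\chi)\to(\xi_0,\chi_0)$ in $H^1$.
3. For $K\ge2$ the heuristic argument suggests combination tones between the different channels of the ring. Our proofs do not cover this case.
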